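# Locating Oversmoothing in Sheaf Neural Networks: An Exact Index Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep sheaf diffusion retains only the harmonic part of its input. Dong, Peng, Li, Feng and Xia gave a sufficient condition for the harmonic space of a sheaf to strictly contain that of a Euclidean baseline. Their condition needs invertible transport, involves a heat-trace term that is as hard to evaluate as the harmonic dimension itself, and can hold when every harmonic section is constant. We replace it with exact formulas. For almost every sheaf of symmetric matrices with orthogonal or semi-orthogonal congruence maps, the class underlying SPDSheaf and GyroSheaf, we express the heat-trace term as a maximum of sums of indices. This holds on every connected graph and for all stalk sizes. If edge matrices are at most half the size of node matrices, a threshold that is sharp, the harmonic excess equals a *localized index jump*. This number is computable in polynomial time from the graph and the stalk dimensions, and it also gives the excess for unconstrained linear sheaves. In these two cases the criterion is necessary and sufficient for almost every sheaf, and it determines exactly which nodes merge at infinite depth.

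## 1 Introduction

On a connected graph, heat diffusion sends every signal to a constant. This is the basic model of oversmoothing [2, 3]. Sheaf neural networks [5, 6] diffuse with the Laplacian of a sheaf $\mathcal F$, so the limit lies in its space $H^0(\mathcal F)$ of global sections. Dong et al. [1] proposed measuring this space relative to the sections of a Euclidean sheaf $\xi$ mapped into $\mathcal F$. Their main result [1, Theorem 5] concerns sheaves of constant rank whose holonomy fixes a proper subspace $W$ of a stalk. It gives $H^0(\mathcal F)/H^0(\xi)\ne0$ if

$$\Delta_{\rm ind}+\Delta^{(1)}_{\rm Str}\ge1\qquad\text{or}\qquad \dim W>\dim H^0(\xi).$$

Here $\Delta_{\rm ind}$ is the difference of the two indices, and the heat-trace correction $\Delta^{(1)}_{\rm Str}$ equals $\dim H^1(\mathcal F)-\dim H^1(\xi)$.

Three questions remain. Can the correction be evaluated without computing the cohomology of $\mathcal F$? Is there an explicit certificate that is useful when the cycle rank $\beta_1(G)$ is large, as requested in the remark after that theorem? And does the additional harmonic space distinguish nodes?

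**Our approach.** We count the index near a set $S$ of nodes and then maximize over $S$. This gives a lower bound for every sheaf. To obtain equality, we differentiate the equation of a generic section with respect to the restriction maps. For matrix stalks, the derivative shows that $H^1(\mathcal F)$ splits along the eigenspaces of that section, and that each piece has a one-dimensional $H^0$. The dimension of $H^1(\mathcal F)$ can then be read from the indices of the pieces.

**Contributions.** Theorem 2 and its consequences give three improvements.

1. **Exact harmonic capacity.** We determine $\dim H^0(\mathcal F)/H^0(\xi)$ for almost every linear or congruence sheaf. We assume neither invertibility nor constant rank.
2. **An optimal certificate and the collapse pattern.** For linear sheaves, and for congruence sheaves up to the half-size threshold, one combinatorial number decides whether strict inclusion holds for all restriction maps or for almost none. Its smallest maximizing set determines which nodes merge.
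3. **Consequences for curved stalks.** The results transfer to SPDSheaf and GyroSheaf. With square maps and $\beta_1(G)\ge2$, these models almost surely have only constant harmonic states. With smaller edge stalks, their harmonic dimension can grow linearly in the number of nodes.

## 2 Related Work

**Oversmoothing and sheaf neural networks.** Hansen and Ghrist [4] developed the spectral theory of sheaves. Bodnar et al. [6] related the diffusion limit to holonomy and constructed sheaves that separate classes; see also [9]. Peng et al. [7] introduced SPD sheaves and showed that their sections strictly contain the lifted Euclidean sections. Dong et al. [1] turned that comparison into the criterion above and introduced GyroSheaf. Dönmez et al. [8] treat sheaves as quiver representations and use unequal stalk dimensions to exclude trivial subrepresentations through stability. The rectangular congruence maps that we allow are the bilinear layers of SPDNet [10].

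**Generic ranks and index counts.** Subgraph formulas for generic ranks are classical in matroid and rigidity theory [11, 12], and Vermant [13] recently proved such counts for motion sheaves. The unconstrained linear case, Theorem 2(b), can also be deduced from Rado's theorem [11]. Our main contributions are parts (c) and (d). Maximizing an Euler characteristic over subobjects appears in work of Schofield [15] and Friedman [14]. The closest results we know for symmetric matrices concern quadrics through generic linear spaces [16] and Schubert calculus on the Lagrangian Grassmannian [17]. These impose conditions on a single quadratic form, whereas we couple many forms along a graph under orthogonality constraints. We borrow the idea of studying the kernel of a generic solution from [15, 18], and the use of first-order variations at generic parameters from [19].

## 3 Sheaf Architectures on Graphs

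**Preliminaries.** The graph $G=(V,E)$ is finite, connected and loopless, with at least one edge. Parallel edges are allowed. For $S\subseteq V$, let $E(S)$ be the set of edges with an endpoint in $S$, and let $G-S$ be the graph induced on $V\setminus S$. We write $c(\cdot)$ for the number of components, which is zero for the empty graph. Put $T(x)=x(x+1)/2$ for $x\ge0$ and $T(x)=0$ for $x<0$, so that $\dim\mathrm{Sym}_n=T(n)$. Matrices carry the Frobenius pairing.

### 3.1 Cohomology and Index

**Definition 1 (Sheaf).** A sheaf $\mathcal F$ consists of finite-dimensional real inner product spaces $\mathcal F_v,\mathcal F_e$ and linear maps $\mathcal F_{v\to e}:\mathcal F_v\to\mathcal F_e$ for $v\in e$. Put $\mathcal C^0=\bigoplus_v\mathcal F_v$ and $\mathcal C^1=\bigoplus_e\mathcal F_e$. The coboundary is
$$(\delta X)_e=\mathcal F_{v\to e}X_v-\mathcal F_{u\to e}X_u,\qquad e=(u,v).$$
We set $H^0=\ker\delta$, $H^1=\ker\delta^*$ and $h^i=\dim H^i$.

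The diffusion $X(t)=e^{-t\delta^*\delta}X(0)$ converges to the orthogonal projection $X^\infty$ of $X(0)$ onto $H^0$. Rank–nullity gives
$$\operatorname{ind}\mathcal F:=h^0(\mathcal F)-h^1(\mathcal F)=\sum_v\dim\mathcal F_v-\sum_e\dim\mathcal F_e.\tag{1}$$
For a subgraph $G'$, extension by zero gives
$$H^1(\mathcal F|_{G'})=\{Z\in H^1(\mathcal F):Z\text{ is supported on the edges of }G'\}.\tag{2}$$

A subsheaf $\xi\subseteq\mathcal F$ is a family of stalk subspaces preserved by the restriction maps. The *excess* of $\mathcal F$ over $\xi$ is
$$\operatorname{exc}(\mathcal F):=\dim H^0(\mathcal F)/H^0(\xi).$$
The *Euclidean sheaf of rank $\ell$* has stalks $\mathbb R^\ell$ and identity maps.

### 3.2 Linear and Congruence Architectures

**Definition 2 (Architectures).** An architecture is a manifold $\mathcal P$ of sheaves with fixed stalks and a fixed subsheaf $\xi$, of one of the following two kinds.

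- **Linear.** The sheaf $\xi$ and the stalks $\mathcal F_v\supseteq\xi_v$, $\mathcal F_e\supseteq\xi_e$ are arbitrary. The restriction maps range over all linear extensions of those of $\xi$.
- **Congruence.** The stalks are $\mathcal F_v=\mathrm{Sym}_{n_v}$ and $\mathcal F_e=\mathrm{Sym}_{m_e}$, with $1\le m_e\le n_v$ for $v\in e$. The maps range over
$$\mathcal F_{v\to e}(X)=M_{ve}XM_{ve}^\top,\qquad M_{ve}\in\mathbb R^{m_e\times n_v},\quad M_{ve}M_{ve}^\top=I.$$
The matrices $M_{ve}$ are the parameters. The subsheaf $\xi$ consists of the scalar matrices and is Euclidean of rank one.

A congruence architecture is *narrow* if $2m_e\le n_v$ whenever $v\in e$.

A property is *generic* if it holds on an open dense subset of $\mathcal P$. The properties we consider are semialgebraic by the Tarski–Seidenberg theorem, and a nowhere dense semialgebraic subset of $\mathcal P$ has measure zero [21]. Generic properties therefore hold almost everywhere.

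## 4 An Exact Index Analysis of Oversmoothing

We state the results here and prove them in Appendices B and C.

### 4.1 Localized Index Jump

**Definition 3 (Localized index jump).** For $S\subseteq V$, set
$$\Theta(S)=\sum_{v\in S}\dim(\mathcal F_v/\xi_v)-\sum_{e\in E(S)}\dim(\mathcal F_e/\xi_e)-\big[h^1(\xi)-h^1(\xi|_{G-S})\big].$$
Let $\Theta^*=\max_S\Theta(S)$. Since $\Theta(\emptyset)=0$, we have $\Theta^*\ge0$.

These numbers depend only on the architecture. If $\xi$ is Euclidean of rank $\ell$, the bracket is $\ell\,[\beta_1(G)-\beta_1(G-S)]$, so only the cycle rank lost by deleting $S$ is charged. In that case (1) gives
$$\Theta(S)=\sum_{v\in S}\dim\mathcal F_v-\sum_{e\in E(S)}\dim\mathcal F_e+\ell\,\big(c(G-S)-1\big).\tag{3}$$

**Proposition 1 (Localized index formula; proof in Appendix C.1).** *For every $\mathcal F\supseteq\xi$ and every $S\subseteq V$,*
$$\operatorname{exc}(\mathcal F)=\Theta(S)+\big[h^0(\mathcal F|_{G-S})-h^0(\xi|_{G-S})\big]+\big[h^1(\mathcal F)-h^1(\mathcal F|_{G-S})\big],\tag{4}$$
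*and both brackets are nonnegative. The function $\Theta$ is supermodular, and one of its maximizers, $S^*$, is contained in all the others.*

**Example 1 (Negative control).** Suppose $G$ has a cycle. Let $\mathcal F$ be the direct sum of the Euclidean sheaf of rank $\ell+1$ and a rank-one sheaf with holonomy $-1$ around that cycle. Relative to the Euclidean sheaf of rank $\ell$, every hypothesis of [1, Theorem 5] holds. The second summand has no nonzero section, so every diffusion limit is constant. Thus strict inclusion, even with nontrivial holonomy, does not by itself prevent collapse.

### 4.2 From Index Bounds to Exact Harmonic Inclusion

For matrix stalks we also localize to subspaces inside each stalk.

**Definition 4 (Blocks).** A *block* $K$ of a congruence sheaf consists of subspaces $K_v\subseteq\mathbb R^{n_v}$, not all zero, and $K_e\subseteq\mathbb R^{m_e}$, such that $M_{ve}^\top K_e\subseteq K_v$ for $v\in e$. Its index is
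$$\operatorname{ind}K=\sum_vT(\dim K_v)-\sum_eT(\dim K_e).$$
Two blocks are *orthogonal* if their subspaces are orthogonal at every node. Define
$$\Theta^\sharp(\mathcal F)=\operatorname{ind}\mathcal F-1+\max\sum_i\big(1-\operatorname{ind}K^i\big),$$
where the maximum is over all families of pairwise orthogonal blocks, including the empty family.

**Theorem 2 (Exact harmonic inclusion).**

**(a) Universal bound.** *Every $\mathcal F\supseteq\xi$ satisfies $\operatorname{exc}(\mathcal F)\ge\Theta^*$. Every congruence sheaf satisfies $\operatorname{exc}(\mathcal F)\ge\Theta^\sharp(\mathcal F)\ge\Theta^*$.*

**(b) Linear stalks.** *In every linear architecture, a generic sheaf has $\operatorname{exc}(\mathcal F)=\Theta^*$.*

**(c) Matrix stalks.** *In every congruence architecture, a generic sheaf has $\operatorname{exc}(\mathcal F)=\Theta^\sharp(\mathcal F)$. Equivalently,*
$$\lim_{t\to\infty}\operatorname{Tr}e^{-t\delta\delta^*}=\max\sum_i\big(1-\operatorname{ind}K^i\big).$$
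*If the architecture is narrow, a generic sheaf has $\operatorname{exc}(\mathcal F)=\Theta^*$.*

**(d) Collapse pattern.** *Consider a linear architecture over a Euclidean sheaf of rank $\ell\ge1$, or a narrow congruence architecture. Suppose the pair $\xi_v\subseteq\mathcal F_v$ is the same at all nodes. For a generic sheaf, almost every input, and all $u\ne v$,*
$$X^\infty_u=X^\infty_v\iff u\text{ and }v\text{ lie in the same component of }G-S^*.$$

*In the setting of (d), the following are therefore equivalent:*

1. *$\Theta^*\ge1$.*
2. *$H^0(\xi)\subsetneq H^0(\mathcal F)$ for every sheaf in the architecture.*
3. *This inclusion is strict on a set of sheaves of positive measure.*
4. *The diffusion limit is nonconstant for almost every sheaf and input.*

The difficulty in (c) is that an edge imposes $T(m_e)$ equations, all determined by the same two matrices. These equations cannot be varied independently, as they can in (b).

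**Remark 1 (Relation to the earlier criterion).** Suppose $\xi$ is Euclidean of rank $\ell$ and the restriction maps are invertible on $G-S$. Let $W_C$ be the holonomy-fixed subspace of a component $C$ of $G-S$. Then (4) gives
$$\operatorname{exc}(\mathcal F)\ge\Theta(S)+\sum_C(\dim W_C-\ell).$$
The case $S=\emptyset$ is the second certificate of [1, Theorem 5]. By (1), the first certificate restates $\operatorname{exc}(\mathcal F)\ge1$.

**Remark 2 (Computability).** An integer-valued supermodular function can be maximized in polynomial time from an evaluation oracle [20]. For Euclidean $\xi$, applying this to $(|V|+1)\Theta(S)-|S|$ finds $S^*$ and $\Theta^*$. By (3), a single node with $\dim\mathcal F_v>\sum_{e\ni v}\dim\mathcal F_e$ already certifies strict inclusion, however large $\beta_1(G)$ is.

### 4.3 Case Study: the *SPDSheaf*

In logarithmic coordinates, the SPD sheaf of [1, 7] is the congruence architecture with $m_e=n_v=n$. We compare it with smaller edge stalks.

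**Corollary 3 (Uniform matrix stalks; proof in Appendix C.6).** *Consider the congruence architecture with all $n_v=n$ and all $m_e=m$.*

1. *If $m=n$ and $\beta_1(G)\ge2$, the only sections of a generic sheaf are the constant scalar matrices.*
2. *If $G$ is regular and $2\le m<n$, a generic sheaf has*
$$h^0(\mathcal F)=\max\{1,\ |V|T(n)-|E|T(m)\}.$$
3. *If $n/2<m<n$, there is a simple graph on which every sheaf has $\operatorname{exc}(\mathcal F)>\Theta^*$. Hence the threshold $2m\le n$ in Theorem 2(c) is sharp.*

## 5 Nonlinear Generalization

### 5.1 Exactness beyond Linearity

**Proposition 4 (Nonlinear transfer; proof in Appendix D).** *Let $\Omega\subseteq\mathcal C^0$ be an open convex set that meets $H^0(\mathcal F)$. Let $\tilde\delta(X)=\Gamma(X)\,\delta X$, where $\Gamma:\Omega\to GL(\mathcal C^1)$ is smooth.*

1. *The harmonic set $\mathcal H=\tilde\delta^{-1}(0)$ equals $H^0(\mathcal F)\cap\Omega$. At every $X\in\mathcal H$, the kernel and cokernel of $d\tilde\delta_X$ have dimensions $h^0(\mathcal F)$ and $h^1(\mathcal F)$.*
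2. *Let $X^*\in\mathcal H$ and $\varepsilon>0$. Every trajectory of the negative gradient flow of $\frac12\|\tilde\delta\|^2$ that starts close enough to $X^*$ converges to a point of $\mathcal H$ within distance $\varepsilon$ of $X^*$.*

### 5.2 Case Study: the *GyroSheaf*

Write $A=M_{ve}X_vM_{ve}^\top$ and $B=M_{ue}X_uM_{ue}^\top$. The gyro-coboundary of [1] is
$$\tilde\delta(X)_e=L(A-B)L^\top,\qquad L=(I-AB)^{-1/2}.$$
It is defined when all $X_v$ have operator norm below one, also for rectangular $M_{ve}$. Since $L$ is invertible, Proposition 4 applies.

The proposition also covers the SPD discrepancy on the positive definite cone, because
$$\log A-\log B=\Big(\int_0^1 d\log_{B+t(A-B)}\,dt\Big)(A-B).$$
In an eigenbasis of $P$, the operator $d\log_P$ multiplies matrix entries by positive divided differences of $\log$. The integral is therefore a positive definite operator.

Theorem 2 and Corollary 3 thus give the dimension of both nonlinear harmonic sets. For a generic narrow sheaf with equal node stalks, every harmonic state is constant on each component of $G-S^*$. Choosing $X^*$ with no other coincidences between nodes gives a nonempty open set of inputs whose limits have exactly this pattern.

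## 6 Comparison of Models

The following values are consequences of the results above; we ran no experiments. Take any connected 4-regular graph with $N$ nodes. As in [1], use node dimension $120=T(15)$.

| Architecture | Generic $h^0$ | Limit for almost every input |
|---|---|---|
| IdentitySheaf | $120$ | constant |
| Square linear maps over a Euclidean sheaf of rank $\ell$ | $\ell$ | constant |
| Congruence, $11\le m\le15$ | $1$ | constant |
| Congruence, $m=10$ | $10N$ | nonconstant if $N>12$ |
| Congruence, $m=7$ | $64N$ | all nodes distinct |

In the second row, $|E(S)|\ge|S|$ gives $\Theta^*=0$. The third and fourth rows follow from Corollary 3, since the constant signals form a space of dimension $120$. In the last row, adding a node to $S$ raises (3) by at least $120-4\cdot28-1>0$, so $S^*=V$.

## 7 Conclusion

For almost every linear or congruence sheaf, the harmonic excess is given exactly by a maximum of localized index counts. For linear and narrow congruence architectures over a Euclidean baseline, this maximum is known before any restriction map is chosen. The same optimization identifies the parts of the graph on which oversmoothing occurs.

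## Appendix A. Limitations

Like [1, Theorem 5], our results concern a fixed sheaf. They do not describe networks whose maps change between layers. Training or weight sharing may select a nongeneric sheaf, for which only the lower bounds are guaranteed. Outside the narrow range and Corollary 3, we have not reduced $\Theta^\sharp$ to a count on the graph. Node separation is proved without a margin, and nonlinear convergence is proved only near the harmonic set.

## Appendix B. Details for Section 3: Varying a Generic Sheaf

A bounded, integer-valued, lower semicontinuous function is locally constant on an open dense set. Indeed, inside any nonempty open set, the points where it is largest form a nonempty open set.

Let $\mathcal P^\circ\subseteq\mathcal P$ be the open dense set on which $\operatorname{rank}\delta$ is locally constant. Then
$$\mathcal I=\{(\mathcal F,X):\mathcal F\in\mathcal P^\circ,\ \delta X=0\}$$
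is a smooth vector bundle over each component of $\mathcal P^\circ$. An open dense subset of $\mathcal I$ projects onto an open dense subset of $\mathcal P$. To prove a generic statement about $\mathcal F$, we may therefore choose $(\mathcal F,X)$ in any open dense subset of $\mathcal I$.

Dots denote derivatives along curves. For $(\mathcal F,X)\in\mathcal I$, define the subspace
$$R=\{\dot\delta X:\dot{\mathcal F}\in T_{\mathcal F}\mathcal P\}\subseteq\mathcal C^1.$$

**Lemma 5 (Variation).**

1. *The tangent space of $\mathcal I$ at $(\mathcal F,X)$ is $\{(\dot{\mathcal F},\dot X):\dot\delta X+\delta\dot X=0\}$.*
2. *$H^1(\mathcal F)\subseteq R^\perp$.*
3. *If $\delta Y\in R$, some smooth curve in $\mathcal I$ through $(\mathcal F,X)$ has $\dot X=Y$.*

*Proof.* Differentiating $\delta X=0$ shows that the tangent space lies in the stated space. The latter has dimension at most $\dim\mathcal P+h^0(\mathcal F)$, which is the local dimension of $\mathcal I$. This proves 1.

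Every $\dot{\mathcal F}$ lifts to a tangent vector of the bundle, so $R\subseteq\operatorname{im}\delta$. This proves 2. For 3, choose $\dot{\mathcal F}$ with $\dot\delta X=-\delta Y$ and apply 1. ∎

## Appendix C. Details for Section 4

### C.1 Proof of Proposition 1 and Theorem 2(a)

The difference of the two sums in Definition 3 equals
$$(\operatorname{ind}\mathcal F-\operatorname{ind}\mathcal F|_{G-S})-(\operatorname{ind}\xi-\operatorname{ind}\xi|_{G-S}).$$
Writing each index as $h^0-h^1$ gives (4). The first bracket in (4) is nonnegative because $\xi$ is a subsheaf, and the second is nonnegative by (2). Hence $\operatorname{exc}(\mathcal F)\ge\Theta^*$.

Put $U=V\setminus S$, and let $G[U]$ be the induced graph. Up to an additive constant,
$$\Theta(S)=\sum_{e\text{ in }G[U]}\dim(\mathcal F_e/\xi_e)-\sum_{v\in U}\dim(\mathcal F_v/\xi_v)+\dim N_U,\qquad N_U=H^1(\xi|_{G[U]}).$$
The first term is supermodular and the second is modular. By (2), $N_U\cap N_{U'}=N_{U\cap U'}$ and $N_U+N_{U'}\subseteq N_{U\cup U'}$, so the third term is supermodular. Thus
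$$\Theta(S\cap S')+\Theta(S\cup S')\ge\Theta(S)+\Theta(S'),$$
and the maximizers are closed under intersection.

Now let $\mathcal F$ be a congruence sheaf. For a subspace $A$, let $\mathrm{Sym}(A)$ be the space of symmetric matrices with range in $A$. Given a block $K$, let $P_v,P_e$ be the orthogonal projections onto $K_v,K_e$. Define a sheaf $\mathcal F^K$ with stalks $\mathrm{Sym}(K_v)$ and $\mathrm{Sym}(K_e)$ and maps
$$X\mapsto P_eM_{ve}XM_{ve}^\top P_e.$$
Since $M_{ve}^\top K_e\subseteq K_v$, the adjoint map is $Z\mapsto M_{ve}^\top ZM_{ve}$. The adjoint coboundary of $\mathcal F^K$ is therefore the restriction of $\delta^*$, and
$$H^1(\mathcal F^K)=H^1(\mathcal F)\cap\mathcal C^1(\mathcal F^K).\tag{5}$$
The family $(P_v)$ is a nonzero section of $\mathcal F^K$, because each $P_v$ maps to $P_e$. Hence $h^1(\mathcal F^K)\ge1-\operatorname{ind}K$.

Each $M_{ve}^\top$ is an isometry, so orthogonal blocks also have orthogonal edge subspaces. The spaces (5) are then mutually orthogonal, and $h^1(\mathcal F)\ge\sum_i(1-\operatorname{ind}K^i)$. This gives $\operatorname{exc}(\mathcal F)\ge\Theta^\sharp(\mathcal F)$.

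Finally, take one block for each component of $G-S$, with full subspaces on that component and zero subspaces elsewhere. By (3), this family gives $\Theta^\sharp(\mathcal F)\ge\Theta(S)$. ∎

### C.2 Proof of Theorem 2(b)

The set $S=\{v:X_v\notin\xi_v\}$ can only grow under small perturbations of $X$. It is therefore locally constant on an open dense subset of $\mathcal I$. Choose $(\mathcal F,X)$ in that subset.

For $v\in S$ and $e\ni v$, the derivative $\dot{\mathcal F}_{v\to e}$ can be any linear map vanishing on $\xi_v$. Its value on $X_v$ is arbitrary. Thus $R$ contains all cochains supported on $E(S)$. By Lemma 5(2) and (2), $h^1(\mathcal F)=h^1(\mathcal F|_{G-S})$.

Let $Y$ be a section of $\mathcal F|_{G-S}$, extended by zero. Then $\delta Y$ is supported on $E(S)$, so $Y=\dot X$ along a curve in $\mathcal I$. For $v\notin S$ we have $X_v(t)\in\xi_v$ for small $t$, and hence $Y_v\in\xi_v$. It follows that $H^0(\mathcal F|_{G-S})=H^0(\xi|_{G-S})$.

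Both brackets in (4) vanish, so $\operatorname{exc}(\mathcal F)=\Theta(S)\le\Theta^*$. Part (a) gives equality. ∎

### C.3 Proof of Theorem 2(c): Arbitrary Stalk Sizes

View a section $X$ as a block-diagonal symmetric matrix, and let $\Lambda$ be its set of distinct eigenvalues. For $\lambda\in\Lambda$, define
$$K_v^\lambda=\ker(X_v-\lambda I),\qquad K^\lambda_e=\{y:M_{xe}^\top y\in K^\lambda_x\text{ for both endpoints }x\text{ of }e\}.$$
These are pairwise orthogonal blocks. Write $\mathcal F^\lambda=\mathcal F^{K^\lambda}$, $k_v^\lambda=\dim K_v^\lambda$ and $j_e^\lambda=\dim K_e^\lambda$.

**Lemma 6 (Spectral blocks).** *On an open dense subset of $\mathcal I$, the following hold.*

1. *$H^1(\mathcal F)=\bigoplus_\lambda H^1(\mathcal F^\lambda)$.*
2. *$h^0(\mathcal F^\lambda)=1$ for every $\lambda\in\Lambda$.*
3. *If $e=(u,v)$ and $j_e^\lambda>0$, then $(n_u-k_u^\lambda)+(n_v-k_v^\lambda)\le2(m_e-j_e^\lambda)$.*

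*Proof.* The function $|\Lambda|$ is lower semicontinuous, so we may assume that it is locally constant. Eigenvalues then do not split under small perturbations in $\mathcal I$. Each $\lambda$ and its spectral projection $P^\lambda$ therefore vary smoothly. Differentiating $(X-\lambda I)P^\lambda=0$ and multiplying on the left by $P^\lambda$ gives
$$P^\lambda\dot XP^\lambda=\dot\lambda P^\lambda.\tag{6}$$
Passing to a smaller open dense set, we may also assume that every matrix
$$C_{e,\lambda}=\begin{pmatrix}(X_u-\lambda I)M_{ue}^\top\\ (X_v-\lambda I)M_{ve}^\top\end{pmatrix},\qquad e=(u,v),$$
has locally constant rank. Its kernel is $K^\lambda_e$.

*Step 1: splitting of $H^1$.* We claim that
$$R^\perp\subseteq\bigoplus_\lambda\mathcal C^1(\mathcal F^\lambda).\tag{7}$$
Let $Z\in R^\perp$. Vary a single matrix $M=M_{ve}$ by $M(t)^\top=e^{tA}M^\top$, with $A$ skew-symmetric. Orthogonality to the resulting element of $R$ reads
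$$0=\operatorname{tr}\big(Z_eM[X_v,A]M^\top\big)=\operatorname{tr}\big([M^\top Z_eM,X_v]\,A\big).$$
The last commutator is skew-symmetric, so it vanishes.

Let $X_e=MX_vM^\top$. This matrix is the same for both endpoints, because $X$ is a section. Multiplying the commutation relation on the right by $M^\top$ gives
$$X_vM^\top Z_e=M^\top Z_eX_e.\tag{8}$$
Multiplying (8) on the left by $M$ shows that $X_e$ and $Z_e$ commute.

Choose a common orthonormal eigenbasis $y_i$, with $Z_ey_i=z_iy_i$ and $X_ey_i=\lambda_iy_i$. If $z_i\ne0$, then (8) gives $X_vM^\top y_i=\lambda_iM^\top y_i$ at both endpoints. Thus $\lambda_i\in\Lambda$ and $y_i\in K_e^{\lambda_i}$. Since $Z_e=\sum_iz_iy_iy_i^\top$, this proves (7).

By Lemma 5(2), $H^1(\mathcal F)$ lies in the right side of (7). The map $\delta^*$ sends its summands into the mutually orthogonal spaces $\mathcal C^0(\mathcal F^\lambda)$. Together with (5), this proves 1.

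*Step 2: sections of a block.* Let $Y\in H^0(\mathcal F^\lambda)$, regarded as an element of $\mathcal C^0(\mathcal F)$. For $Z\in\mathcal C^1(\mathcal F^\mu)$ we have
$$\langle\delta Y,Z\rangle=\langle Y,\delta^*Z\rangle=0.$$
For $\mu\ne\lambda$ this follows from orthogonality, and for $\mu=\lambda$ it holds because $Y$ is a section of $\mathcal F^\lambda$.

By (7), $\delta Y\in R$. Lemma 5(3) gives a curve with $\dot X=Y$, and (6) yields
$$Y=P^\lambda YP^\lambda=\dot\lambda P^\lambda.$$
So $H^0(\mathcal F^\lambda)$ is spanned by $P^\lambda$, which proves 2.

*Step 3: the edge inequality.* Fix $e=(u,v)$ and $\lambda$ with $j_e^\lambda>0$, and choose a unit vector $y\in K_e^\lambda$. For $x\in\{u,v\}$, write $M_x=M_{xe}$ and $D_x=X_x-\lambda I$. Write $C=C_{e,\lambda}$. Consider the map
$$\Phi:\operatorname{im}D_u\oplus\operatorname{im}D_v\to\mathbb R^{m_e},\qquad\Phi(p_u,p_v)=M_vp_v-M_up_u.$$
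Its image is $\operatorname{im}C^\top$, of dimension $m_e-j_e^\lambda$. We will show that $\ker\Phi\subseteq\operatorname{im}C$. Rank–nullity for $\Phi$ then proves 3.

Let $(p_u,p_v)\in\ker\Phi$, with $p_x=D_xw_x$. Put $a_x=M_x^\top y$, so that $D_xa_x=0$. Vary only the two matrices on $e$, in the direction
$$\dot M_x^\top=(w_xa_x^\top-a_xw_x^\top)M_x^\top.$$
This is a tangent direction because the matrix in parentheses is skew-symmetric. Since $a_x^\top M_x^\top=y^\top$, we have $D_x\dot M_x^\top=p_xy^\top$.

The product $M_xM_x^\top$ is constant. With $X$ held fixed, the derivative of $M_xX_xM_x^\top$ is therefore
$$(M_xp_x)y^\top+y(M_xp_x)^\top.$$
This is the same at both endpoints, so $\dot\delta X=0$. By Lemma 5(1), some curve in $\mathcal I$ has this $\dot M$ and has $\dot X=0$. Along it, (6) gives $\dot\lambda=0$, and hence $\dot Cy=(p_u,p_v)$.

Since $C(t)$ has constant rank, $y$ extends to a smooth curve $y(t)\in\ker C(t)$. Differentiating $C(t)y(t)=0$ gives $(p_u,p_v)=-C\dot y\in\operatorname{im}C$. ∎

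Parts 1 and 2 of the lemma give
$$h^1(\mathcal F)=\sum_{\lambda\in\Lambda}\big(1-\operatorname{ind}K^\lambda\big).\tag{9}$$
Thus $\operatorname{exc}(\mathcal F)\le\Theta^\sharp(\mathcal F)$, and part (a) gives equality. The limit of the heat trace is $h^1(\mathcal F)$. This proves the first assertion of (c).

### C.4 Proof of Theorem 2(c): Narrow Architectures

We replace each spectral block by a subgraph carrying full stalks. For an integer vector $k$ with $0\le k_v\le n_v$ and an edge $e=(u,v)$, put
$$J_e(k)=m_e-\Big\lceil\frac{(n_u-k_u)+(n_v-k_v)}2\Big\rceil.$$
For $E'\subseteq E$, put
$$\varphi_{E'}(k)=\sum_{e\in E'}T(J_e(k))-\sum_vT(k_v).$$

**Lemma 7 (Rounding).** *Suppose the architecture is narrow, $k\ne0$ and $\varphi_{E'}(k)\ge0$. Then there is a nonempty subgraph $G'$, with all its edges in $E'$, such that $-\operatorname{ind}\mathcal F|_{G'}\ge\varphi_{E'}(k)$.*

*Proof.* All edge sums below are restricted to $E'$, and we write $\varphi=\varphi_{E'}$. Narrowness gives
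$$J_e(k)\le k_v/2\qquad\text{for each endpoint }v\text{ of }e.\tag{10}$$
In particular, a vector with exactly one nonzero entry has $\varphi<0$.

*Step 1: reduction to $k_v\in\{0,n_v-1,n_v\}$.* Suppose $0<k_v\le n_v-2$, and set $g=\sum_{e\ni v}T(J_e)-T(k_v)$.

If $g\le0$, replace $k_v$ by $0$. By (10), this changes $\varphi$ by $-g\ge0$. The vector remains nonzero, since it had at least two nonzero entries.

If $g>0$, then (10) gives
$$\frac{k_v}2\sum_{e\ni v,\ J_e>0}(J_e+1)\ \ge\sum_{e\ni v,\ J_e>0}J_e(J_e+1)\ >\ k_v(k_v+1).$$
The sum on the left is an integer, so it is at least $2k_v+3$. Replace $k_v$ by $k_v+2$. Each incident $J_e$ rises by one, so the edge terms gain at least that sum. The term $T(k_v)$ rises by exactly $2k_v+3$. Again $\varphi$ does not decrease.

Each coordinate only increases until it is set to zero, after which it stays fixed. The process therefore terminates.

*Step 2: level sets.* Put $q_v=T(k_v)/T(n_v)$. We claim that $T(J_e)\le T(m_e)q_v$ for each endpoint $v$ of $e$. This follows from (10) if $k_v=0$, and from $J_e\le m_e$ if $k_v=n_v$. If $k_v=n_v-1$, then $J_e\le m_e-1$ and
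$$\frac{T(m_e-1)}{T(m_e)}=\frac{m_e-1}{m_e+1}\le\frac{n_v-1}{n_v+1}=q_v.$$

Let $G_t$ consist of the nodes with $q_v>t$ and the edges of $E'$ between them. Put $\bar q=\max_vq_v\in(0,1]$. Then
$$0\le\varphi(k)\le\sum_{e=(u,v)}T(m_e)\min(q_u,q_v)-\sum_vT(n_v)q_v=\int_0^{\bar q}\big(-\operatorname{ind}\mathcal F|_{G_t}\big)\,dt.$$
For some $t<\bar q$, the integrand is at least $\varphi(k)/\bar q\ge\varphi(k)$. The graph $G_t$ is nonempty. ∎

Choose $(\mathcal F,X)$ as in Lemma 6, and let $E_\lambda=\{e:j_e^\lambda>0\}$. For $e=(u,v)\in E_\lambda$, Lemma 6(3) and narrowness give
$$k_u^\lambda+k_v^\lambda\ge n_u+n_v-2m_e+2>\tfrac12(n_u+n_v).$$
At most one eigenvalue can satisfy this inequality. The sets $E_\lambda$ are therefore pairwise disjoint.

Lemma 6(3) also gives $-\operatorname{ind}K^\lambda\le\varphi_{E_\lambda}(k^\lambda)$. Let $\Lambda_+$ be the set of $\lambda$ whose term in (9) is positive. For these $\lambda$ we have $\varphi_{E_\lambda}(k^\lambda)\ge0$. Lemma 7 gives nonempty, pairwise edge-disjoint subgraphs $G_\lambda$ with
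$$h^1(\mathcal F)\le\sum_{\lambda\in\Lambda_+}\big(1-\operatorname{ind}\mathcal F|_{G_\lambda}\big).$$

Let $\mathcal G$ be a generic sheaf in the *linear* architecture with the same stalks and the same $\xi$. On every subgraph it has the same index as $\mathcal F$. Since it contains $\xi$, we have $h^0(\mathcal G|_{G_\lambda})\ge1$. Therefore
$$h^1(\mathcal F)\le\sum_{\lambda\in\Lambda_+}h^1(\mathcal G|_{G_\lambda})\le h^1(\mathcal G),$$
where the last step uses (2) and edge-disjointness. By part (b), $\operatorname{exc}(\mathcal F)\le\operatorname{exc}(\mathcal G)=\Theta^*$. Part (a) gives equality. ∎

### C.5 Proof of Theorem 2(d)

For a generic sheaf, $\operatorname{exc}(\mathcal F)=\Theta(S^*)$. The first bracket in (4) then vanishes at $S^*$. Every section restricts to a section of $\xi$ on $G-S^*$, and so is constant on each component.

Conversely, suppose $u\ne v$ do not lie in a common component of $G-S^*$.

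*Step 1: an auxiliary edge.* Add an edge between $u$ and $v$. In the linear case, give it the stalk $\mathcal F_e=\xi_e=\mathbb R^\ell$. In the congruence case, give it $m_e=1$, which preserves narrowness.

By (3), the new localized index jump $\Theta'(S)$ equals $\Theta(S)$ if $u$ and $v$ lie in a common component of $G-S$. Otherwise it equals $\Theta(S)-\ell$. Every maximizer of $\Theta$ contains $S^*$, and so falls under the second case. Hence $\max\Theta'<\Theta^*$.

Choose a generic sheaf $\mathcal F'$ on the enlarged graph whose restriction $\mathcal F$ to $G$ is also generic. By (b) or (c), $h^0(\mathcal F')<h^0(\mathcal F)$. Some section $X$ of $\mathcal F$ therefore violates the equation of the new edge. That equation holds whenever $X_u=X_v\in\xi_v$. So either $X_u\ne X_v$, or $X_u=X_v\notin\xi_v$.

*Step 2: a change of frame.* In the second case, choose an automorphism $g$ of $\mathcal F_v$ that fixes $\xi_v$ pointwise and moves $X_v$. For matrix stalks, take $g$ to be an orthogonal conjugation, which is possible because $X_v$ is not scalar.

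Replace each $\mathcal F_{v\to e}$ by $\mathcal F_{v\to e}g^{-1}$, and replace $X_v$ by $gX_v$. The new sheaf belongs to the same architecture, its coboundary has the same rank, and it has a section separating $u$ from $v$.

*Step 3: genericity.* We have found a parameter at which the map $X\mapsto(\delta X,\,X_u-X_v)$ has rank larger than the generic rank of $\delta$. The parameter space is an affine space or a product of Stiefel manifolds with $m_e<n_v$, so it is a connected real-analytic manifold. A minor that is nonzero at one point is therefore nonzero generically.

Thus a generic sheaf has a section separating $u$ from $v$. The inputs with $X_u^\infty=X_v^\infty$ then form a proper linear subspace. There are finitely many pairs $u,v$, so (d) follows.

The equivalence of conditions 1–3 in the theorem follows from (a)–(c). Finally, $\Theta^*\ge1$ exactly when $S^*\ne\emptyset$, which by (d) is equivalent to condition 4. ∎

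### C.6 Proof of Corollary 3

*Part 1.* Give the $M_{ve}$ independent Haar distributions. Sections correspond to symmetric matrices at a base node that commute with every holonomy. The holonomies of two fundamental cycles are independent and Haar distributed.

Almost surely, each has distinct complex eigenvalues. Its commutant is then commutative, so one orthonormal basis diagonalizes all symmetric matrices in that commutant. Conjugating the second holonomy by an independent Haar matrix preserves the joint law and makes the transition matrix between the two bases Haar distributed. Almost surely this matrix has no zero entry. A matrix diagonal in both bases is then scalar.

*Part 2.* The lower bound follows from (1) and $h^0\ge1$. For the upper bound, use the blocks of Lemma 6. If $|\Lambda|=1$, then $\mathcal F^\lambda=\mathcal F$ and $h^0(\mathcal F)=1$. Assume from now on that $|\Lambda|\ge2$.

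Let $d$ be the degree of $G$, and put
$$s=n-m,\qquad\alpha=T(n)/T(m)>1,\qquad b(k)=T(k)-\alpha T(k-s).$$
Then $b(0)=b(n)=0$. We claim that $b(k)\ge1$ for integers $0<k<n$. This is clear for $k\le s$. On $[s,n-1]$ the function is concave, and $b(n-1)=ns/(m+1)\ge1$, which proves the claim.

Fix $\lambda$ and omit the superscript. Lemma 6(3) and the convexity of $T$ give
$$T(j_e)\le\tfrac12\big(T(k_u-s)+T(k_v-s)\big)\qquad\text{for }e=(u,v).\tag{11}$$
Either some node has $0<k_v<n$, so that $\sum_vb(k_v)\ge1$, or by connectedness some edge has $\{k_u,k_v\}=\{0,n\}$. On such an edge $j_e=0$, and (11) has slack $T(m)/2\ge1$. In both cases, summing (11) gives
$$1-\operatorname{ind}K^\lambda\le(d/2-\alpha)\sum_vT(k_v^\lambda-s).$$

At each node, the positive values of $k_v^\lambda-s$ sum to at most $m$. Superadditivity of $T$ on nonnegative numbers gives $\sum_\lambda T(k_v^\lambda-s)\le T(m)$. By (9),
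$$h^1(\mathcal F)\le\max\{0,\ (d/2-\alpha)|V|T(m)\}=\max\{0,\,-\operatorname{ind}\mathcal F\}.$$
Hence $h^0(\mathcal F)\le\max\{\operatorname{ind}\mathcal F,0\}$, as required.

*Part 3.* Join a new node $w$ to two nodes of the complete graph on $q$ nodes. If $S$ contains $a\ge1$ nodes of the complete graph, then (3) gives
$$\Theta(S)\le(a+1)T(n)-\tfrac12a(q-1)T(m)+1.$$
For large $q$, this is negative for all $a\ge1$. So $\Theta^*=\max\{0,\,T(n)-2T(m)\}$.

Let $A$ and $B$ be the row spaces of the two matrices at $w$. Every $X_w$ orthogonal to $\mathrm{Sym}(A)+\mathrm{Sym}(B)$ extends by zero to a section. These sections meet $H^0(\xi)$ only in zero. Since $\mathrm{Sym}(A)\cap\mathrm{Sym}(B)=\mathrm{Sym}(A\cap B)$ and $\dim(A\cap B)\ge2m-n>0$, we obtain
$$\operatorname{exc}(\mathcal F)\ge T(n)-2T(m)+T(2m-n)=(n-m)^2>\Theta^*.\qquad∎$$

## Appendix D. Details for Section 5: Proof of Proposition 4

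Part 1 holds because $\Gamma(X)$ is invertible and $d\tilde\delta_X=\Gamma(X)\delta$ whenever $\delta X=0$.

For part 2 we use the standard Łojasiewicz length argument. Put $\mathcal E=\frac12\|\tilde\delta\|^2$, and let $X^\perp$ be the component of $X$ orthogonal to $\ker\delta$. On a small ball about $X^*$, the quantities $\sqrt{\mathcal E}$, $\|\delta X\|$ and $\|X^\perp\|$ are comparable. Moreover,
$$d\mathcal E_X(X^\perp)=2\mathcal E(X)+O(\|\delta X\|^3).$$
After shrinking the ball, with radius below $\varepsilon$, we get $\|\nabla\mathcal E\|\ge\kappa\sqrt{\mathcal E}$ on it for some $\kappa>0$.

While a trajectory stays in the ball and $\mathcal E>0$,
$$\frac d{dt}\sqrt{\mathcal E}\le-\frac\kappa2\|\dot X\|,\qquad\frac{d\mathcal E}{dt}\le-\kappa^2\mathcal E.$$
Its length is therefore at most $2\sqrt{\mathcal E(X(0))}/\kappa$, which tends to zero as $X(0)\to X^*$. A trajectory that starts close enough to $X^*$ stays in the concentric ball of half the radius. It has finite length, so it converges, and its limit has zero energy. ∎
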